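# On the Number of Satisfiability Checks in Mixed Iterated Revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liberatore showed that the result of $n$ belief changes, each made by any of ten operators, can be computed with a satisfiability checker. His algorithm calls the checker $O(n^2)$ times. This article studies how far that number can be lowered. For entailment, the answer depends on whether three kinds of operators are mixed: plain severe revision; lexicographic or moderate severe revision; natural or restrained revision. If one kind is missing, $O(n)$ calls suffice in polynomial time. If all three are allowed, $O(n^2/\log n)$ calls suffice. The latter bound is optimal for deterministic algorithms that treat the formulae as black boxes and whose calls contain a number of copies of them polynomial in $n$. The quadratic bound is optimal in two cases: for black-box algorithms that use a single copy and, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for all polynomial-time algorithms that output the revised base.

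## 1 Introduction

An agent has reasons to accept different pieces of information in different ways. A general rule calls for a lexicographic revision, a report on the case at hand for a natural revision, a doubt for a withdrawal. Liberatore [11] studied sequences in which ten such operators alternate freely. He gave one algorithm for all of them, which runs in polynomial time apart from its calls to a satisfiability checker. A sequence of $n$ changes takes $O(n^2)$ calls.

**Example 1.** A mechanic learns $b$ general rules about engines. These lexicographic revisions sort the possible faults into as many as $2^b$ degrees of plausibility. A customer then gives $m$ conflicting accounts of a breakdown. Each is a natural revision, which promotes the most plausible faults that agree with it. Finding these faults rule by rule takes $b$ calls for each account, $mb$ in all. Yet the mechanic may only want to know whether the battery is to blame. Does one such question require all these calls?

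Complexity classes do not answer. Entailment is $\Delta^p_2$-complete for lexicographic revision alone, and remains so when the other nine operators are added [11]. By this measure, mixing costs nothing.

Counting the calls shows that one specific mix does have a cost. A set of operators is *fully mixed* if it contains plain severe revision, at least one of lexicographic and moderate severe revision, and at least one of natural and restrained revision. The *width* of a call is the number of copies of the alphabet on which it evaluates the input formulae. An algorithm is *black-box* if it is deterministic and learns about these formulae only through its calls. Liberatore's algorithm is black-box and has width one. The following results are proved.

- If the operators are not fully mixed, entailment is decided in polynomial time with $O(n)$ calls.

- For arbitrary operators, it is decided in polynomial time with $O(n^2/\log n)$ calls.

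- For every fully mixed set and every width $s$ between $n^2$ and $2^{n/48}$, the optimal number of calls of a black-box algorithm is $\Theta(n^2/\log s)$. The lower bound uses no complexity assumption.

- For lexicographic revisions, natural revisions and severe antiwithdrawals, black-box algorithms of width one need $\Omega(n^2)$ calls. So does every polynomial-time algorithm that outputs the base, black-box or not, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

In particular, any two of lexicographic, natural and plain severe revision take $O(n)$ calls, while the three together take $\Theta(n^2/\log n)$ black-box calls of polynomial width. The only operator that is indispensable to this increase is plain severe revision. Alone, it is among the easiest of the ten: logarithmically many calls suffice for it [11].

Section 2 defines the operators and the calls. Section 3 shows that a short sequence depends on few classes of the ordering it is applied to. Section 4 derives the algorithms, and Section 5 proves the lower bounds. Section 6 discusses related work and open problems.

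## 2 Preliminaries

The alphabet is finite, and a formula is identified with its set of models. Logarithms are in base two.

### 2.1 Total preorders

A total preorder, or ordering, is a partition $C$ of the models into a sequence of nonempty classes, the most plausible first. The *comparison* $C(J,I)$ is $-1$ if $J$ is in an earlier class than $I$, $0$ if they are tied, and $1$ otherwise. The notations $J<_C I$ and $J\le_C I$ have the usual meaning. The ordering with a single class is $\emptyset$.

An ordering $C$ and a consistent formula $P$ determine three sets:

- $K=\min(C,P)$, the most plausible models of $P$;
- $B$, the union of the classes up to and including the one that contains $K$;
- $N$, the first class after $B$, or the empty set if there is none.

The *base* of $C$ is $\min(C,\top)$.

### 2.2 Iterated revisions

The operators are built from three *moves*, each taking a set of models $S$:

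- $\mathrm{lex}(S)$ places $S$ before its complement and keeps the order within both;
- $\mathrm{ref}(S)$ splits each class, with its part in $S$ first;
- $\mathrm{top}(S)$ makes $S$ a single first class and keeps the order of the other models.

The ten operators of [11] are listed below. Moves are applied from left to right, and $K$, $B$, $N$ refer to the ordering before the first move.

| operator | symbol | moves |
|---|---|---|
| lexicographic revision | $\mathrm{lex}(P)$ | $\mathrm{lex}(P)$ |
| refinement | $\mathrm{ref}(P)$ | $\mathrm{ref}(P)$ |
| natural revision | $\mathrm{nat}(P)$ | $\mathrm{top}(K)$ |
| restrained revision | $\mathrm{res}(P)$ | $\mathrm{ref}(P)\,\mathrm{top}(K)$ |
| severe antiwithdrawal | $\mathrm{sev}(P)$ | $\mathrm{top}(B)$ |
| severe revision | $\mathrm{sevr}(P)$ | $\mathrm{top}(B)\,\mathrm{top}(K)$ |
| moderate severe revision | $\mathrm{msev}(P)$ | $\mathrm{top}(B)\,\mathrm{lex}(P)$ |
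| plain severe revision | $\mathrm{psev}(P)$ | $\mathrm{top}(B\cup N)\,\mathrm{top}(K)$ |
| very radical revision | $\mathrm{rad}(P)$ | $\mathrm{top}(\neg P)\,\mathrm{lex}(P)$ |
| full meet revision | $\mathrm{full}(P)$ | $\mathrm{top}(\top)\,\mathrm{top}(K)$ |

A step is *severe* if its operator is sev, sevr, msev or psev. A sequence is fully mixed if its set of operators is.

Moves act on each pair of models separately. Let $\sigma$ be $-1$ if only $J$ is in $S$, $1$ if only $I$ is, and $0$ otherwise. The comparison of $J$ with $I$ is replaced by $\sigma$ in the following cases, and is otherwise unchanged:

- by $\mathrm{lex}(S)$, if $\sigma\ne0$;
- by $\mathrm{ref}(S)$, if the comparison was $0$;
- by $\mathrm{top}(S)$, if $I$ or $J$ is in $S$.

### 2.3 Calls

An instance of *entailment* comprises a sequence $\mathrm{ope}_1(P_1)\ldots\mathrm{ope}_n(P_n)$, where each $P_i$ is consistent, and a formula $Q$. The question is whether the base of $\emptyset\,\mathrm{ope}_1(P_1)\ldots\mathrm{ope}_n(P_n)$ entails $Q$.

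**Definition 1.** A *call of width $s$* is a propositional formula over at most $s$ copies of the alphabet and any number of auxiliary variables. The formulae $P_1,\ldots,P_n,Q$ may occur in it any number of times, each time on one of the copies. The answer says only whether the call is satisfiable. A *black-box algorithm* is a deterministic algorithm that is given the alphabet and the names of the operators, and accesses the formulae only by calls.

A black-box algorithm does not see the length of the formulae. Polynomial width therefore means polynomial in $n$ and in the number of variables. The black-box lower bounds place no limit on running time.

A satisfiable call has a *witness*: the at most $s$ models that a satisfying assignment gives to the copies. The call remains satisfiable if the input formulae are changed without changing their values on these models.

## 3 Reductions

An ordering may have exponentially many classes, but a few further steps distinguish only a few of them. The others can be merged.

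This section concerns a *window* $\mathrm{ope}_1(P_1)\ldots\mathrm{ope}_g(P_g)$ applied to an arbitrary ordering $D$. The ordering just before step $t$ is $D_t$. The sets it determines with $P_t$ are $K_t$, $B_t$ and, only if the step is plain severe, $N_t$. The list of these sets is the *trace* of the window from $D$. The trace determines all moves.

### 3.1 Fresh models

A step *touches* the models in the sets of its top moves. A model is *fresh at $t$* if no step before $t$ touches it. Let $E_t$ be obtained from $D$ by applying only the lex and ref moves of the steps before $t$. Unlike $D_t$, this ordering can be evaluated without knowing the trace.

**Lemma 1.** *Let $I$ be fresh at $t$, and let $J$ be any model.*

1. *If $J$ is fresh at $t$ then $D_t(J,I)=E_t(J,I)$. Otherwise, $D_t(J,I)\neq0$.*
2. *In all cases, $D_t(J,I)\le E_t(J,I)$.*
3. *If the window contains neither nat nor res, then $D_t(J,I)=E_t(J,I)$.*

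*Proof.* No top move before step $t$ contains $I$. Such a move sets the comparison to $-1$ if it contains $J$, and leaves it unchanged otherwise. The other moves never create ties. This proves the first claim. The second follows by induction, since lex and ref moves are monotone functions of the comparison.

The third claim is also proved by induction on the steps. In a severe step, the touched models form an initial segment of the current ordering, and $I$ is outside it. If $J$ is touched, the comparison was therefore already $-1$. If $\mathrm{rad}(P)$ touches $J$, then $I\in P$ and $J\notin P$, and its lex move sets both comparisons to $1$. No full meet revision occurs before $t$, since it would touch $I$. ∎

By the first claim, a class of $D_t$ that contains a fresh model contains only fresh models. They are tied in $E_t$, and hence in $D$. A set $K_t$ or $N_t$ is called *fresh* if it is nonempty and its models are fresh at $t$. A class of $D$ is *critical* if it contains a fresh $K_t$ or a fresh $N_t$.

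For a set $H$ of classes of $D$, the ordering $D/H$ keeps the classes in $H$ and merges each maximal run of consecutive other classes.

**Lemma 2.** *If $H$ contains all critical classes, the window has the same trace from $D/H$ as from $D$.*

*Proof.* Assume that the traces agree before step $t$, so that the same moves have been applied. Let $I$ be in $K_t$ or $N_t$, and let $J$ be any model. If $I$ is fresh at $t$, its class of $D$ is in $H$, and $J$ compares with $I$ in the same way in $D$ and $D/H$. If $I$ is not fresh, a top move has overwritten this comparison with the same value in both runs. In either case, the two runs agree on it just before step $t$.

The comparisons of all models with a model of $K_t$ show that it is minimal in $P_t$, and they determine $K_t$ and $B_t$. Those with a model of $N_t$ show that its class is the first after $B_t$, and they determine that class. If $N_t$ is empty, $B_t$ contains all models in both runs. ∎

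**Example 2.** Let $D$ sort eight models as $0<1<\cdots<7$, and let the window be $\mathrm{nat}(\{5,6\})\,\mathrm{psev}(\{2,7\})$. The sets $K_1=\{5\}$, $K_2=\{2\}$ and $N_2=\{3\}$ are all fresh. Merging $0$ with $1$ and $6$ with $7$ does not change the trace.

### 3.2 Candidate classes

The critical classes are defined from the trace, which is what the algorithm has to find. A small superset of them can be described without it.

For each step $t$, choose an *anchor* $A_t\in\min(E_t,P_t)$. If $K_t$ is fresh, Lemma 1 gives $0\le D_t(J,I)\le E_t(J,I)$ for all $I\in K_t$ and $J\in P_t$. Therefore $K_t\subseteq\min(E_t,P_t)$, and

$$\text{a fresh } K_t \text{ is contained in the class of } A_t \text{ in } D. \tag{1}$$

The sets $N_t$ take more work. The *search sets* of a plain severe step $t$ are defined in two cases.

- The window contains neither nat nor res. There is a single search set. It comprises the models $I$ that satisfy $P_r$ for all rad steps $r<t$, and $A_r<_{E_r}I$ for all severe steps $r\le t$.

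- The window contains nat or res. A *group* comprises the models that satisfy $P_r$ for all rad steps $r<t$ and give prescribed truth values to the formulae of the lex and msev steps before $t$. The search sets are the groups $\Gamma$ and their subsets $\{I\in\Gamma\mid A_r\le_D I\}$ for $r\le t$.

Scanning a search set of step $t$ in the order $E_t$ meets the classes of $D$ in a definite order, since models from different classes are not tied in $E_t$. The *leading classes* of the search set are the first $2g$ distinct classes met, or all of them if there are fewer.

**Definition 2.** The *candidates* are the classes of $D$ that contain an anchor or are leading classes of a search set.

The candidates do not depend on the choice of the anchors. Their number is at most $h$, where

$$h=\begin{cases}5g^3&\text{if the window is not fully mixed,}\\ 5g^3\,2^g&\text{otherwise.}\end{cases}$$

Indeed, each step has at most $(g+1)2^g$ search sets. It has none if psev is missing, at most one if nat and res are missing, and at most $g+1$ if lex and msev are missing.

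**Lemma 3.** *Every critical class is a candidate.*

*Proof.* By (1), only a fresh $N_t$ needs to be considered. Let $Y$ be the set of models that are fresh at $t$ and outside $B_t$. No model of $Y$ precedes $N_t$ in $D_t$, and by Lemma 1 none does in $E_t$.

Call a class of $D$ *exceptional* if it contains an anchor or a fresh $N_r$ with $r<t$. Fewer than $2g$ classes are exceptional. It suffices to find a search set $G\supseteq N_t$ such that every model of $G\setminus Y$ is in an exceptional class. The scan of $G$ then meets only exceptional classes before that of $N_t$, which is therefore leading.

Let $J\notin Y$ belong to a search set of step $t$. Some first step $r\le t$ touches $J$, and if $r=t$ then $J\in B_t$. This step is not rad, by the definition of search sets. It is not full, since $N_t$ is fresh. Since $J$ is fresh at $r$, it is in an exceptional class if $J\in K_r$, by (1), or if $J\in N_r$ with $r<t$. The only remaining possibility is:

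$$r\le t\text{ is severe},\qquad J\text{ is fresh at }r,\qquad J\in B_r. \tag{2}$$

*The window contains neither nat nor res.* A model $I$ is outside $B_r$ exactly when some model of $P_r$ precedes it in $D_r$. If $I$ is fresh at $r$, by Lemma 1 this is equivalent to $A_r<_{E_r}I$. As a result, the only search set contains $N_t$, and none of its models satisfies (2).

*The window contains nat or res.* The models of $N_t$ are fresh and tied in $E_t$, so they belong to one group $\Gamma$. Suppose that $J\in\Gamma$ and $r$ satisfy (2). Take $M\in K_r$ and $I\in N_t$. Since $I\notin B_r$,

$$J\le_{D_r}M<_{D_r}I.$$

The models $I$ and $J$ are in no top set before step $r$, and agree on all lex sets before it. If some top or lex set before $r$ separated $M$ from them, the last such move would give the same nonzero value to the comparisons of $M$ with $I$ and with $J$. The later moves would keep this value, contradicting the display.

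Thus $M$ is fresh at $r$, and only ref moves have affected the comparisons among the three models. These moves preserve strict comparisons, so $J\le_D M\le_D I$. By (1),

$$J\le_D A_r\le_D I. \tag{3}$$

If no model of $\Gamma$ satisfies (2) for any $r$, take $G=\Gamma$. Otherwise, among the steps $r$ for which one does, let $r^*$ have the last anchor in $D$. Take $G=\{I\in\Gamma\mid A_{r^*}\le_D I\}$. By (3), this set contains $N_t$. If $J\in G$ satisfies (2), then $J\le_D A_r\le_D A_{r^*}\le_D J$, and $J$ is in the class of an anchor. ∎

## 4 The algorithm

The algorithm never learns the trace, which may hold a quadratic number of bits. It learns only the maximum of a score on tuples of models. Every tuple that attains the maximum determines the trace, and the last call guesses such a tuple.

### 4.1 Scores

A *$\beta$-bit code* of an ordering maps the models to integers in $[0,2^\beta)$, with equal values for tied models and larger values for earlier ones. Each move adds one bit to a code $\rho$:

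- $\mathrm{lex}(S)$ adds $2^\beta$ on $S$;
- $\mathrm{ref}(S)$ doubles $\rho$ and adds $1$ on $S$;
- $\mathrm{top}(S)$ replaces $\rho$ by $2^\beta$ on $S$.

Merging shortens a code. If $R$ is the set of values of $\rho$ on the classes in $H$, then $D/H$ has the code

$$I\ \mapsto\ |\{x\in R\mid x\le\rho(I)\}|+|\{x\in R\mid x<\rho(I)\}|,$$

whose values are at most $2|H|$.

**Lemma 4.** *For a window of $g$ steps and a $\beta$-bit code of $D$, there is a score of $O(\beta+g)$ bits on tuples of a fixed length, at most $h$, with the following property. Each tuple names at most $h$ classes of $D$, and every tuple of maximal score names exactly the candidates. The score and the named classes are computed in time polynomial in $\beta$ and $h$ from the codes of the models in the tuple and the values of the formulae on them.*

*Proof.* The tuple comprises models $A_1,\ldots,A_g$ and a list of $2g$ models for each search set. The search sets are evaluated as if the $A_t$ were anchors. Let $\rho_t$ be one plus the code of $E_t$.

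The first part of the score is the sum of $\rho_t(A_t)$ over the steps with $A_t\in P_t$. It is maximal exactly when all $A_t$ are anchors.

For the second part, go through the list of each search set $G$ of each step $t$. Keep a model if it belongs to $G$ and is not tied in $D$ with one already kept from that list. Add the values $\rho_t$ of the kept models. These values are positive, and differ between classes of $D$. The sum is therefore maximal exactly when each list keeps a best model of $G$ from each of its leading classes.

Both parts are at most $h2^{\beta+g}$. The score is their concatenation, with the first part more significant. The tuple names the classes of the $A_t$ and of the kept models. ∎

Several such maximizations are needed, and some depend on others. They are combined by weights, following Gottlob [6].

Consider a list of *tasks*. Task $i$ chooses a tuple $U_i$ and depends on a set of earlier tasks, where dependence is transitive. It has a *true score* $f_i^*(U_i)$ and a *computed score* $f_i(U_1,\ldots,U_i)$, both integers in $[0,2^{b_i})$. The task is *solved* if $U_i$ maximizes $f_i^*$. The two scores are required to coincide whenever all tasks on which $i$ depends are solved.

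**Lemma 5.** *Assume that positive integers $w_j$ satisfy*

$$w_j>\sum_{i\text{ depends on }j}w_i\,2^{b_i}\qquad\text{for all }j.$$

*Every choice of tuples that maximizes $\Phi=\sum_i w_if_i$ solves all tasks.*

*Proof.* Compare a choice that leaves some task unsolved with one that solves all. Let $X$ be the nonempty set of unsolved tasks that depend only on solved ones. Each $j\in X$ loses at least $w_j$. A task $i$ can gain only if it depends on an unsolved task, and then by transitivity it depends on one in $X$. It gains less than $w_i2^{b_i}$. The total gain is thus smaller than the total loss. ∎

In both algorithms below, $\Phi$ is computed by a circuit from the values of the input formulae on the chosen models. With an auxiliary variable for each gate, "$\Phi\ge x$ for some tuples" is a call. Binary search finds the maximum with one call per bit.

A step $\mathrm{ref}(\top)$ is first appended to the sequence, so that the last set $K$ is the base. From here to the end of the section, $n$ includes this step. The final call asks for tuples attaining the maximum, together with a model that belongs to the set $K_n$ computed from them and falsifies $Q$. Entailment holds exactly when this call is unsatisfiable.

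### 4.2 Sequences that are not fully mixed

Each step is approached through windows that halve in length. A window of length $g$ costs $O(g)$ bits, but it does not depend on the trace of the last $g$ steps. This delay keeps the weights small.

**Theorem 1.** *Entailment from sequences that are not fully mixed is decided in polynomial time by a black-box algorithm with $O(n)$ calls of width $O(n^4)$.*

*Proof.* There is a task $(k,g)$ for every step $k$ and every power of two $g\le k$. Tasks are listed by increasing $k$ and then by decreasing $g$. Task $(k,g)$ is the maximization of Lemma 4 for the window of steps $k-g+1,\ldots,k$, applied to the following ordering $D^{k,g}$.

- If $2g>k$, it is the actual ordering after $k-g$ steps. Its code has at most $2(k-g)<2g$ bits.

- Otherwise, let $H$ be the candidates of task $(k,2g)$. Take $D^{k,2g}/H$ and apply the actual moves of steps $k-2g+1,\ldots,k-g$. Since $|H|\le5(2g)^3$, the code has $O(g)$ bits.

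By Lemmas 2 and 3 and downward induction on $g$, the window has the same trace from $D^{k,g}$ as in the actual sequence.

In particular, the sets of step $k$ can be read from a solution of task $(k,1)$. Let $A$ be its anchor. In the ordering $D^{k,1}$, the set $K_k$ comprises the models of $P_k$ tied with $A$, and $B_k$ the models not after $A$. For a plain severe step, $N_k$ is the first candidate after the class of $A$, if any.

The true scores are those defined by these orderings and codes. The computed scores follow the same rules, using the classes named by the earlier tuples and the sets read from them. Task $(k,g)$ depends on the tasks $(k,g')$ with $g'>g$, and on all tasks $(l,g')$ with $l\le k-g$. This relation is transitive. The tuples hold $O(n^4)$ models. Evaluating each code on each of them, in the order of the tasks, takes polynomial time.

Choose an integer constant $c\ge2$ such that the score of $(k,g)$ has at most $cg$ bits. Let $z=2^c$ and

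$$w_{k,g}=z^{2g+4(n-k)}.$$

The condition of Lemma 5 is now checked for a task $(l,g')$. Two kinds of tasks depend on it.

The first are the tasks $(l,g)$ with $g\le g'/2$, which exist only if $g'\ge2$. They contribute at most

$$\sum_{g\le g'/2}z^{3g+4(n-l)}<2z^{3g'/2+4(n-l)}\le \tfrac12\,w_{l,g'}.$$

The second are the tasks $(l+t,g)$ with $g\le t$. They contribute at most

$$\sum_{t\ge1}\sum_{g\le t}z^{3g+4(n-l-t)}<z^{4(n-l)}\sum_{t\ge1}2z^{-t}<\tfrac12\,w_{l,g'}.$$

Lemma 5 therefore applies. Moreover, $\Phi<\sum_{k\ge1}2z^{3k+4(n-k)}<z^{4n}$. The number of calls is at most $4cn+1$. ∎

### 4.3 Arbitrary sequences

For a fully mixed window, the bound on the candidates is exponential in its length. Short windows remain affordable.

**Theorem 2.** *For every $1\le g\le n$, entailment from arbitrary sequences of the ten operators is decided by a black-box algorithm with $O(n^2/g)$ calls of width $n2^{O(g)}$. Its time is polynomial in $2^g$ and in the size of the input.*

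*Proof.* Cut the sequence into $\lceil n/g\rceil$ windows of at most $g$ steps. Each has two tasks.

The first is the task of Lemma 4, applied to the actual ordering $D$ at the start of the window. The code of $D$ has at most $2n$ bits, so the score has $O(n)$ bits. A solution names the candidates $H$.

The *type* of a model is its code in $D/H$ together with its values on the formulae of the window. There are $2^{O(g)}$ possible types. The second task chooses that many models, and its score is the number of distinct types among them. A solution contains a model of every type that occurs.

In the run from $D/H$, models of the same type remain tied, so the sets of the trace are unions of types. They are found by running the window on the chosen models. By Lemmas 2 and 3 they form the actual trace, which gives the code at the start of the next window. On tuples that are not solutions, any undefined set is taken to be empty.

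Let each task depend on all earlier ones, and let $w_i=\prod_{j>i}2^{b_j+1}$. These weights satisfy Lemma 5, and $\Phi$ has $O(n)$ bits per window. ∎

Taking $g$ about $\log n$ gives polynomial time and $O(n^2/\log n)$ calls. For large $n$ and $n^2\le s\le2^n$, taking $g$ a sufficiently small multiple of $\log s$ gives $O(n^2/\log s)$ calls of width at most $s$.

## 5 Complexity

Theorem 2 cannot be improved by a black-box algorithm of the same width. The reason is that a fully mixed sequence can perform a chain of minimizations, where the result of each selects the next. Such chains are first shown to require many calls, and are then encoded by revisions.

### 5.1 Chains of minimizations

Fix integers $a\ge1$, $b\ge2a+2$ and $d\ge0$. A *node* is a pair $(k,u)$ with $0\le k\le d$ and $0\le u<2^a$; its *layer* is $k$. Its *positions* are the triples $(k,u,v)$ with $0\le v<2^b$. A *table* is a set of positions that includes all those with $v=0$ or $v=2^b-1$. The other positions are *optional*.

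A table defines a path:

$$u_0=0,\qquad v_k=\min\{v>0\mid(k,u_k,v)\text{ is in the table}\},\qquad u_{k+1}=v_k\bmod2^a.$$

**Definition 3.** An *encoding* maps all tables to instances of entailment with the same alphabet and operators, in such a way that:

1. entailment holds exactly when $v_d$ is even;
2. for each model, the values of the formulae on it depend on the table only through the presence of at most one fixed position.

**Lemma 6.** *If a black-box algorithm decides all instances of an encoding with at most $q$ calls of width $s$, and $qs<2^a$, then $q>(d+1)(b-2a-1)$.*

*Proof.* The algorithm can be assumed to make exactly $q$ calls. Read its answers on a table $\tau$ as a binary number $\lambda(\tau)<2^q$, with "satisfiable" as $1$ and the first answer most significant. Fix a witness for each satisfiable call. The positions on which these models depend are *held* by $\tau$. They are fewer than $2^a$.

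Write $\tau\to\tau'$ if $\tau'$ agrees with $\tau$ on the positions held by $\tau$. In this case $\lambda(\tau')\ge\lambda(\tau)$. Indeed, the two runs make the same calls up to their first differing answer, and a witness for $\tau$ is still a witness for $\tau'$. If the parity of $v_d$ differs in the two tables, the answers must differ, and the inequality is strict. Along a chain $\tau\to\tau'\to\tau''\to\cdots$, the parity thus changes fewer than $2^q$ times.

Let $r=2^{b-2a}-2$. Split $[0,2^b)$ into consecutive intervals $V_0,\ldots,V_{r+1}$ of length $2^{2a}$. Each contains $2^a$ values of every residue modulo $2^a$. For every node, interval and residue, some position is therefore not held.

The following claim is proved by downward induction on $k$: *from every table with $v_k=2^b-1$ there is a chain that changes no layer below $k$, and along which the parity of $v_d$ changes at least $r^{d-k+1}$ times.*

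Let $k=d$. For $j=r,\ldots,1$, add a position $(d,u_d,v)$ that the current table does not hold, with $v\in V_j$ of parity opposite to the current $v_d$. Each added value becomes the new $v_d$.

Let $k<d$. For $j=r,\ldots,1$, do the following.

1. Choose a node $(k+1,u)$ of which the current table holds no position. One exists because the layer has $2^a$ nodes.
2. In a single transition, remove all optional positions of this node, and add a position $(k,u_k,v)$ that is not held, with $v\in V_j$ and $v\bmod2^a=u$. In the new table, $v_k=v$, $u_{k+1}=u$ and $v_{k+1}=2^b-1$.
3. Follow the chain given by the claim for $k+1$. It leaves layer $k$ unchanged.

This proves the claim. Applying it with $k=0$ to the table without optional positions gives $2^q>r^{d+1}\ge2^{(d+1)(b-2a-1)}$. ∎

### 5.2 Fully mixed sequences

The point of the next construction is its length. The $b$ digits of the values are sorted once, at the beginning. Each minimization then takes only $O(a)$ steps.

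**Lemma 7.** *For every fully mixed set of operators and every $n\ge2(b+10ad+1)$, there is an encoding by sequences of $n$ operators from that set, over $O(n)$ variables.*

*Proof.* The construction is first given for lex, nat and psev.

The variables are the binary digits of $k$, $u$ and $v$. Those of $u$ are $x_1,\ldots,x_a$ and those of $v$ are $y_1,\ldots,y_b$, least significant first. Enough digits are used for $k$ to leave two models $e$ and $e'$ that are not positions.

For $k\ge1$, let $S_k$ comprise the positions of layer $k$ in the table, and $T_k$ those among them with $v>0$. Let $T_0$ comprise the positions $(0,0,v)$ in the table with $v>0$. Write $M_k=(k,u_k,v_k)$.

The query is $\neg y_1$, and the sequence is

$$\emptyset\ \mathrm{lex}(\neg y_1)\ldots\mathrm{lex}(\neg y_b)\ \langle\text{stage }1\rangle\ldots\langle\text{stage }d\rangle\ \mathrm{nat}(T_d).$$

Stage $k$ has three phases.

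1. For $i=1,\ldots,a$:
$$\mathrm{lex}(S_k\wedge x_i)\ \ \mathrm{lex}(\{e\})\ \ \mathrm{lex}(S_k\wedge\neg x_i)\ \ \mathrm{nat}(T_{k-1})\ \ \mathrm{psev}\big((T_{k-1}\wedge\neg y_i)\vee\{e\}\big).$$

2. Once:
$$\mathrm{lex}(S_k)\ \ \mathrm{psev}(S_k\wedge\neg T_k).$$

3. For $i=a,\ldots,1$:
$$\mathrm{lex}(T_k)\ \ \mathrm{nat}(T_{k-1})\ \ \mathrm{nat}\big((T_{k-1}\wedge\neg y_i)\vee(T_k\wedge x_i)\big).$$

The positions that belong to every table make all formulae consistent. The values of the formulae on a model depend on the table only through the presence of that model.

The invariant after stage $k$ has two parts: $M_k$ is the only minimal model of $T_k$; and the models of each $S_l$ with $l>k$ are compared by $v$ alone. The initial revisions sort all models by increasing $v$, which establishes it for $k=0$.

Assume the invariant for $k-1$. Write $M=M_{k-1}$ and $p=u_k$. The digit $p_i$ of $p$ is $1$ exactly when $M$ satisfies $y_i$. All top sets of the stage, as computed below, are contained in $S_k\cup\{M,e\}$. Its lex formulae are false on $T_{k-1}$, and all its formulae are false on the later layers. Therefore $M$ remains the only minimal model of $T_{k-1}$ throughout the stage, and the later layers remain sorted.

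*Phase 1 merges the models of $S_k$ that precede node $(k,p)$.* Let

$$Z_i=\{(k,u,v)\in S_k\mid (u\bmod2^i,\,v)\le(p\bmod2^i,\,0)\text{ lexicographically}\},$$

$$W_i=\{(k,u,v)\in T_k\mid u\equiv p\pmod{2^i}\}.$$

After round $i$, the ordering restricted to $S_k$ has the following shape: first the single class $Z_i$, then $W_i$ sorted by $v$, then the rest. This holds for $i=0$ by the invariant. The first four steps of round $i$ arrange the models in consecutive segments:

$$\{M\},\quad S_k\wedge\neg x_i,\quad\{e\},\quad S_k\wedge x_i,\quad\text{all others}.$$

The two halves of $S_k$ keep their internal order. Each begins with its part of $Z_{i-1}$. These parts are nonempty, as they contain $(k,0,0)$ and $(k,2^{i-1},0)$.

If $p_i=0$, the plain severe revision has $K=B=\{M\}$ and $N=Z_{i-1}\wedge\neg x_i$, and changes nothing. The shape holds because $Z_i=Z_{i-1}\wedge\neg x_i$ and $W_i=W_{i-1}\wedge\neg x_i$.

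If $p_i=1$, it has

$$K=\{e\},\qquad B=\{M,e\}\cup(S_k\wedge\neg x_i),\qquad N=Z_{i-1}\wedge x_i.$$

The models of $S_k$ that it merges are $(S_k\wedge\neg x_i)\cup(Z_{i-1}\wedge x_i)=Z_i$. They are followed by $W_{i-1}\wedge x_i=W_i$, so the shape holds again.

*Phase 2 performs the minimization.* After $\mathrm{lex}(S_k)$, the first class is $Z_a$. The second is the first class of $W_a$, which is $\{M_k\}$. The plain severe revision has $K=Z_a\setminus T_k$, $B=Z_a$ and $N=\{M_k\}$. After it, the minimal models of $T_k$ are

$$R=\{M_k\}\cup\{(k,u,v)\in T_k\mid u<p\}.$$

*Phase 3 isolates $M_k$.* Before round $i$, the minimal models of $T_k$ are the models of $R$ whose $u$ agrees with $p$ on all digits above $i$. This holds for $i=a$. The first two steps of the round place $M$ first and $T_k$ next.

If $p_i=0$, the third step has $K=\{M\}$ and changes nothing. No minimal model of $T_k$ satisfies $x_i$, since $u\le p$ on $R$. If $p_i=1$, the step promotes the minimal models of $T_k$ that satisfy $x_i$, which include $M_k$. In both cases, the agreement extends to digit $i$. At the end only $M_k$ remains, and the invariant holds for $k$.

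The final base is thus $\{M_d\}$, which entails $\neg y_1$ exactly when $v_d$ is even.

*Restrained revision in place of natural revision.* Each replacement adds a refinement, which preserves all strict comparisons. A refinement by $T_{k-1}$ does not alter the order within $T_{k-1}$, $S_k$ or a later layer. The refinement by the last formula of a round of phase 3 does not split the minimal models of $T_k$ if $p_i=0$, since the formula is false on all of them. If $p_i=1$, the promoted set is the same as before. The last step also promotes the same set. The argument therefore still applies.

*Moderate severe revision in place of lexicographic revision.* Replace each $\mathrm{lex}(P)$ by $\mathrm{nat}(\{e'\})\,\mathrm{msev}(P\vee\{e'\})$, using res for nat if necessary. This pair leaves $\{e'\}$ as the first class and acts as $\mathrm{lex}(P)$ on the other models. The formulae of all remaining steps are false on $e'$. Before each plain severe revision, the ordering begins with $\{e'\}$ or with $\{M\},\{e'\}$. Hence either $e'\in B$ and $N$ is as before, or $B=\{M\}$ and the step still changes nothing. The ordering of the models other than $e'$ is the same as in the original construction.

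The original length is $b+d(8a+2)+1$, and the replacements at most double it. Repeating the last step brings it to $n$. ∎

**Theorem 3.** *For every fully mixed set of operators and $n^2\le s\le2^{n/48}$, the least worst-case number of calls of width $s$ with which a black-box algorithm decides entailment is $\Theta(n^2/\log s)$. In particular, it is $\Theta(n^2/\log n)$ for algorithms of polynomial width.*

*Proof.* The upper bound is Theorem 2. For the lower bound, assume that an algorithm makes $q\le n^2$ calls, as otherwise there is nothing to prove. Let $n$ be large, and set

$$a=\lfloor\log(n^2s)\rfloor+1,\qquad b=\lfloor n/4\rfloor,\qquad d=\left\lfloor\frac{n/4-1}{10a}\right\rfloor.$$

Then $qs<2^a$, $a\le3\log s\le n/16$, and $2(b+10ad+1)\le n$. Lemmas 6 and 7 give

$$q>(d+1)(b-2a-1)\ge\frac{(n/4-1)(n/8-2)}{30\log s}.$$

The instances have $O(n)$ variables, so polynomial width means $s=n^{O(1)}$ on them. A width below $n^2$ is covered by the bound for $s=n^2$. ∎

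The case $d=0$ of Lemma 6 shows that Theorem 1 is also tight for most sets of operators.

**Corollary 1.** *If a set of operators is not fully mixed and contains one of lex, ref, nat, res, sevr and msev, the optimal number of calls of a black-box algorithm of polynomial width is $\Theta(n)$.*

*Proof.* For each of these six operators, Section 5 of [11] gives a sequence of at most $2b+1$ steps with the following properties. One step is by an arbitrary consistent formula $F$ over $z_1,\ldots,z_b$, and the others do not depend on $F$. The base entails $z_b$ exactly when the lexicographically greatest model of $F$ satisfies $z_b$.

Read $z_1,\ldots,z_b$ as the negated digits of $v$, most significant first, and let $F$ describe $T_0$. This is an encoding with $d=0$, and initial steps by $\top$ bring its length to $n$. With $a$ and $b$ as above, Lemma 6 gives $q>n/8-2$. ∎

### 5.3 Calls of width one

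The algorithms of Section 4 depart from Liberatore's in two ways: their calls are wide, and they do not output the base. Neither departure can be avoided, even on the sequences of Example 1 followed by one antiwithdrawal.

Let $m=\lfloor(n-1)/2\rfloor$ and $b=\lceil(n-1)/2\rceil$. Models specify an index $i$ and a value $v<2^b$ with digits $y_1,\ldots,y_b$. For $1\le i\le m$, let $S_i$ be a nonempty set of models of index $i$. Consider

$$\emptyset\ \mathrm{lex}(\neg y_1)\ldots\mathrm{lex}(\neg y_b)\ \mathrm{nat}(S_1)\ldots\mathrm{nat}(S_m)\ \mathrm{sev}(S_1). \tag{4}$$

Each natural revision promotes the models of $S_i$ of least value. The last step merges these $m$ classes, so the base is their union.

**Theorem 4.** *A black-box algorithm of width one needs $\Omega(n^2)$ calls to decide entailment from sequences of lex, nat and sev.*

*Proof.* Let the query be $\neg y_1$. For vectors $t,t'\in\{0,\ldots,2^{b-1}-1\}^m$, let instance $(t,t')$ be (4) with $S_i=\{(i,2t_i),(i,2t'_i+1)\}$. Entailment holds exactly when $t_i\le t'_i$ for all $i$.

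Assume that the algorithm makes exactly $q$ calls. In its run on $(t,t)$, label each call as unsatisfiable, as having a witness of even value, or otherwise as having one of odd value.

Suppose that $t\ne t'$ receive the same labels. By symmetry, assume $t_i>t'_i$ for some $i$. The formulae of $(t,t')$ agree with those of $(t,t)$ on the models of even value, and with those of $(t',t')$ on the others. By induction, the three runs make the same calls and receive the same answers. The algorithm then wrongly accepts $(t,t')$.

All vectors therefore receive different labels, and $3^q\ge2^{m(b-1)}$. ∎

### 5.4 Computing the base

The last bound is not restricted to black-box algorithms.

**Theorem 5.** *Fix $n\ge3$. Suppose that a deterministic polynomial-time algorithm outputs a formula or circuit equivalent to the base of every sequence of $n$ steps lex, nat and sev, with fewer than $\lfloor(n-1)^2/4\rfloor$ yes-or-no calls to an NP oracle. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

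*Proof.* The bound in the statement is $mb$. Let $q<mb$ bound the number of calls. All these numbers are constants.

Given formulae $F_{i,v}$ of length $\ell$ over new variables, let $S_i$ comprise the models $(i,v,z)$ with $z\models F_{i,v}$. Run the algorithm on (4) for each of the $2^q$ possible strings of answers, stopping it at its time bound. This produces a list of at most $2^q$ outputs in polynomial time, without an oracle.

Fix one satisfying assignment for each satisfiable formula, and call $z_{i,v}$ the one for $F_{i,v}$. Let $t\in\{0,\ldots,2^b-1\}^m$, and assume that $F_{i,v}$ is satisfiable whenever $v\ge t_i$. An output *fits* $t$ if, for all $i$ and all $v\ge t_i$, it is true on $(i,v,z_{i,v})$ exactly when $v=t_i$. Two facts hold.

- If all $F_{i,v}$ with $v<t_i$ are unsatisfiable, the correct output fits $t$.
- No output fits two vectors. If $t_i<t'_i$, they require opposite values on $(i,t'_i,z_{i,t'_i})$.

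Let $\varepsilon=1/(m2^{b+mb+1})$, and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every polynomial $\pi$ there are a length $\ell$, a distribution $\mu$ on satisfiable formulae and a distribution $\nu$ on unsatisfiable formulae of that length such that every circuit $C$ of size $\pi(\ell)$ satisfies

$$\Pr_\mu[C=1]-\Pr_\nu[C=1]<\varepsilon.$$

Otherwise, the minimax theorem gives for each length a distribution on such circuits that accepts every satisfiable formula with probability at least $\varepsilon$ higher than every unsatisfiable one. By Hoeffding's inequality, some sample of $O(\ell/\varepsilon^2)$ circuits estimates all these probabilities within $\varepsilon/3$. A threshold on the sample would decide satisfiability with polynomial-size circuits.

Choose $\pi$ large enough for a circuit to compute the list and test whether an output fits a vector. Fix $t$, and draw the formulae $F_{i,v}$ independently: from $\nu$ if $v<t_i$, and from $\mu$ otherwise. With probability one, some output fits $t$.

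Now switch the entries from $\nu$ to $\mu$ one at a time. Each switch raises the probability that no output fits $t$ by less than $\varepsilon$. Otherwise, fixing the other entries and the assignments needed by the test would give a circuit that violates the inequality above. The test never needs an assignment for the switched entry.

When all entries come from $\mu$, each vector thus fails to be fitted with probability less than $m2^b\varepsilon=2^{-mb-1}$. For some choice of the entries, all $2^{mb}$ vectors are fitted. This requires $2^{mb}$ different outputs, contradicting $q<mb$. ∎

## 6 Conclusions

The quadratic number of calls for entailment from mixed revisions can be reduced to linear unless three specific kinds of operators occur together. When they do, black-box algorithms of polynomial width save a logarithmic factor and no more. Each kind has its own role in the lower bound. Lexicographic revision rearranges sets of models without disturbing their internal order. Natural revision moves a computed result ahead of them without merging them. Plain severe revision reaches one class beyond the minimal models of its formula, and so performs a minimization that this formula does not specify.

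The closest earlier work is Liberatore's [10, 11], which provides the quadratic algorithm and the $\Delta^p_2$-completeness results. For very radical revision alone, [11] also locates sequences of fixed length in the Boolean hierarchy. Its back, bounce and forth algorithm already exploits the fact that merged models lose their earlier order, which is the idea behind the fresh models of Section 3. Later work addresses the size of doxastic states [12], the redundancy of revisions [13], and inference from stratified bases [17]. Pfandler et al. [16] study the parameterized complexity of belief revision, including classes defined by a bounded number of NP calls. These works address other questions than the number of calls required by a mixed sequence of given length.

Several general techniques are borrowed. Replacing NP calls by one maximization goes back to Krentel [9]. The weights of Lemma 5 adapt those of Gottlob [6], which Gharibian and Rudolph [4] developed further. Counting the types in Theorem 2 is the census method [7]. Lemma 6 uses the mind-change argument for bounded queries [1], in the form of the known relation between NP calls and decision lists [5]. Its problem combines pointer chasing [15] with Beigel's ODD-MAX-BIT [2]. Counters are used in a similar way by Berkholz [3] to prolong games with bounded memory. Theorem 4 is a fooling-set argument [8], and the minimax step of Theorem 5 follows Lipton and Young [14].

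The black-box restriction in Theorem 3 is hard to remove. If $\Delta^p_2=\Delta^p_2[\log n]$, an input of length $L$ takes $O(\log L)$ calls, which is $O(n)$ when $L\le2^n$. When $L>2^n$, Theorem 2 with $g=n$ runs in polynomial time with $O(n)$ calls. A superlinear lower bound for all polynomial-time algorithms would therefore separate the two classes.

Some problems remain open. The leading constant in Theorem 1 is not determined, and neither is the smallest width that allows linearly many calls. Corollary 1 does not cover the sets made only of sev, rad, full and psev, some of which need only logarithmically many calls [11]. The lower bounds are stated for deterministic algorithms and for checkers that answer yes or no. Finally, the new algorithms make fewer but larger calls, and whether this exchange pays with actual solvers has not been tested.
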